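# Arbitrarily Many Solutions under Weak Coherent Orientation for Variational Inequalities over Polyhedral Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear variational inequality over a polyhedral convex cone satisfies the critical face condition at the origin exactly when the determinants induced by its matrix on the faces are nonzero and of one sign. We examine how much uniqueness survives when this requirement is relaxed. For every $m\ge2$ we construct a problem in $\mathbb R^8$ in which no face determinant is negative, the homogeneous problem has only the zero solution, and almost every right side gives exactly $m$ solutions, all strongly regular. This is impossible if the smallest or the largest face has nonzero determinant. When all the determinants are nonzero, one face of the wrong sign allows at most three strongly regular solutions, whereas two such faces allow arbitrarily many, already in $\mathbb R^3$. As an application, for $\mathcal C^2$ problems over polyhedral convex sets, lower semicontinuity of the solution map implies local single-valuedness whenever the reference solution is isolated in the linearized problem.

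## 1. Introduction

Given an $n\times n$ matrix $A$ and a polyhedral convex cone $K\subset\mathbb R^n$, we consider the linear variational inequality

$$q+Ax+N_K(x)\ni0, \tag{1}$$

where $N_K(x)$ is the normal cone to $K$ at $x$. Its solution set is denoted by $L(q)$. Following Robinson [13], a solution $x\in L(q)$ is *strongly regular* if $L$ has a single-valued Lipschitz continuous localization around $(q,x)$. The behavior of (1) around $(0,0)$ is the local model for variational inequalities over polyhedral convex sets, with $K$ as the critical cone.

Dontchev and Rockafellar [5] proved that strong regularity at $(0,0)$ follows already from the lower semicontinuity of $L$ at all points of its graph near $(0,0)$. They characterized it by the *critical face condition*: for all faces $F_2\subset F_1$ of $K$,

$$u\in F_1-F_2,\quad A^\top u\in(F_1-F_2)^*\quad\Longrightarrow\quad u=0. \tag{2}$$

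Here the star denotes the polar cone.

This condition has a determinantal form. For a face $F$, let $P_F$ be the orthogonal projection onto $\operatorname{span}F$, let $A_F$ be the restriction of $P_FA$ to $\operatorname{span}F$, and put

$$d(F)=\det A_F,\qquad d(\{0\})=1.$$

By Robinson's theorem [14] and [5, Theorems 1 and 2], condition (2) holds if and only if the numbers $d(F)$ are nonzero and of one sign. This property, *coherent orientation*, is also equivalent to $L$ being single-valued on $\mathbb R^n$. We ask what remains of uniqueness when determinants are allowed to vanish, or when a few of them have the wrong sign.

**Definition 1.** *Problem (1) is* weakly coherently oriented, *with sign $\varepsilon\in\{1,-1\}$, if $\varepsilon d(F)\ge0$ for every face $F$ of $K$.*

The complementarity problem suggests that little should be lost. For $K=\mathbb R^n_+$, Definition 1 says that $A$ is a $P_0$-matrix. Then $A+tI$ is a $P$-matrix for every $t>0$ (see [3]), so no $q$ can have two strongly regular solutions. If instead all the principal minors are negative, so that only the face $\{0\}$ has the wrong sign, there are at most three solutions by a theorem of Kojima and Saigal [8].

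Our main result, Theorem 1, shows that for general cones weak coherent orientation gives no bound at all, even in a fixed dimension and with $L(0)=\{0\}$. For one $8\times8$ matrix and every $m\ge2$, it provides a cone with exactly $m$ solutions for almost every $q$, each of them strongly regular and positively oriented. Theorem 2 shows that in any such example the determinants must vanish on both the smallest and the largest face.

For problems with no vanishing determinant we find the exact threshold. Two faces of the wrong sign allow arbitrarily many strongly regular solutions (Theorem 3). With only one such face the maximum is three, over all cones and all dimensions (Theorem 4).

These results bear on a question left open in [5]: does lower semicontinuity of the solution map of a *nonlinear* problem imply local single-valuedness and Lipschitz continuity? Lee and Pham [10] showed that neither conclusion holds in general. We prove in Theorem 5 that single-valuedness and continuity do follow when the data are $\mathcal C^2$ and the reference solution is isolated in the linearized problem. Lipschitz continuity can still fail.

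Section 2 collects facts about the degree. Section 3 treats vanishing determinants and Section 4 determinants of the wrong sign. Section 5 contains the nonlinear application and a comparison with earlier work.

## 2. Face Determinants and the Degree

Let $\Pi$ be the projection onto $K$, and let

$$h(u)=A\Pi(u)+u-\Pi(u)$$

be the normal map of (1). The formulas $x=\Pi(u)$ and $u=x-Ax-q$ give a bijection between $L(q)$ and $h^{-1}(-q)$.

For a face $F$ put $N(F)=K^*\cap F^\perp$. This is a face of $K^*$ that spans $F^\perp$. The *cells* $F+N(F)$ are $n$-dimensional polyhedral cones that cover $\mathbb R^n$ and meet in common faces [14]. On the cell of $F$ we have $h=AP_F+I-P_F$, a linear map with determinant $d(F)$.

Call $q$ *generic* if $-q$ lies neither in the image of the boundary of a cell nor in the image of a cell with $d(F)=0$. The other vectors lie in finitely many hyperplanes. For generic $q$, every solution is strongly regular and belongs to the relative interior of a face $F$ with $d(F)\ne0$. We call the sign of $d(F)$ the *index* of that solution. The relative interior of each face contains at most one solution.

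The condition

$$L(0)=\{0\} \tag{3}$$

means that $\|h(u)\|\ge c\|u\|$ for some $c>0$ and all $u$. It holds automatically when no $d(F)$ vanishes. Under (3) the map $h$ is proper, and its Brouwer degree satisfies

$$\deg h=\text{the sum of the indices of the points of }L(q),\quad\text{for every generic }q. \tag{4}$$

If $h$ is not onto, its degree is zero.

**Pivoting Lemma.** *Each of the following operations puts the old and new faces in bijection and divides all face determinants by one number $\theta\ne0$. It preserves (3), and under (3) it multiplies the degree by the sign of $\theta$.*

(a) *Replace $\mathbb R^n$ by $\operatorname{span}K$ and $A$ by $A_K$. Here $\theta=1$.*

(b) *If the smallest face $M=K\cap(-K)$ has $d(M)\ne0$, replace $K$ by the pointed cone $K\cap M^\perp$ in $M^\perp$, and $A$ by the Schur complement of $A_M$. Here $\theta=d(M)$.*

(c) *If $K$ spans $\mathbb R^n$ and $A$ is invertible, replace $K$ by the pointed cone $K^*$ and $A$ by $A^{-1}$. Here $F$ corresponds to $N(F)$, and $\theta=\det A$.*

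**Proof.** In (a), the set $L(q)$ depends only on $A_K$ and $P_Kq$. In (b), the $M$-component of (1) is a linear equation that determines the $M$-component of $x$. Eliminating it gives the new problem, and Schur's formula gives the determinants. In both cases the assertion on degrees follows from (4). In (c), the projection onto $K^*$ is $I-\Pi$, so the new normal map is $A^{-1}h$, with the same cells. □

## 3. Weak Coherent Orientation

Fix $m\ge2$. With $k$ running through the integers modulo $3m$, put

$$a_k=\Big(\cos\frac{2\pi k}{3m},\ \sin\frac{2\pi k}{3m}\Big).$$

Choose $R>1$ so that the following hold for all $\eta\in\mathbb R^2$.

(P1) If $\langle a_l,\eta\rangle\le R$ for all $l$, then the indices $l$ with $\langle a_l,\eta\rangle\ge1$ are contained in a pair $\{k,k+1\}$.

(P2) If $\langle a_k,\eta\rangle$ and $\langle a_{k+1},\eta\rangle$ both lie in $[1,R]$, then $\langle a_l,\eta\rangle<1$ for all $l\notin\{k,k+1\}$.

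For $R=1$ these are properties of a regular polygon. By compactness they persist for $R$ slightly larger than $1$.

Write points of $\mathbb R^8$ as $x=(\sigma,\tau,\eta,\omega)\in\mathbb R^3\times\mathbb R\times\mathbb R^2\times\mathbb R^2$. Subscripts on vectors in $\mathbb R^3$ are read modulo $3$, and $e=(1,1,1)$. Let $K_m$ be the cone defined by

$$\sigma\ge0,\qquad \langle a_k,\eta\rangle\le\tau+\sigma_k,\qquad \langle a_k,\eta\rangle\le R\tau\qquad\text{for all }k, \tag{5}$$

with $\omega$ free. Let

$$Ax=\big((\sigma_1+\sigma_2+\sigma_3)e,\ \ \tau,\ \ \omega,\ \ (\sigma_1-\sigma_3,\ \sigma_2-\sigma_3)\big). \tag{6}$$

The sides of the polygon thus carry three labels in cyclic order. The right side $q$ will select a pair of labels, and each of the $m$ corners bearing that pair will yield a solution.

**Theorem 1.** *For the cone $K_m$ in (5) and the matrix $A$ in (6), the following hold:*

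(i) *$d(F)\ge0$ for every face $F$;*

(ii) *$L(0)=\{0\}$ and $\deg h=m$, so that $L(q)$ is nonempty and compact for every $q$;*

(iii) *for every $q$ outside a finite union of hyperplanes, $L(q)$ consists of exactly $m$ points, all strongly regular and of index $+1$.*

**Proof.** Write $q=(q_\sigma,q_\tau,q_\eta,q_\omega)$ and put

$$s=q_\sigma+(\sigma_1+\sigma_2+\sigma_3)e.$$

A point $x\in K_m$ solves (1) if and only if there are multipliers $\mu_j,\lambda_k,\nu_k\ge0$ for the three groups of constraints in (5), vanishing on the inactive constraints, such that

$$s_j=\mu_j+\sum_{k\equiv j\ (\mathrm{mod}\ 3)}\lambda_k\qquad(j=1,2,3), \tag{7}$$

$$q_\tau+\tau=\sum_k\lambda_k+R\sum_k\nu_k, \tag{8}$$

$$q_\eta+\omega=-\sum_k(\lambda_k+\nu_k)a_k, \tag{9}$$

$$q_\omega+(\sigma_1-\sigma_3,\ \sigma_2-\sigma_3)=0. \tag{10}$$

*Step 1: $\sigma$ and $s$ are determined by $q$.* At any solution, $s\ge0$ by (7). Suppose $s_j\sigma_j>0$. Then $\mu_j=0$, so $\lambda_k>0$ for some $k\equiv j\pmod3$. For this $k$,

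$$\tau<\tau+\sigma_j=\langle a_k,\eta\rangle\le R\tau. \tag{11}$$

In particular $\tau>0$. By (P1), applied to $\eta/\tau$, this can happen for at most two values of $j$. Hence

$$(\min_j s_j)(\min_j\sigma_j)=0.$$

Equation (10) says that $\sigma=\sigma^0+\beta e$, where $\sigma^0$ is the unique solution of (10) with smallest entry zero. Put

$$\gamma=\min_j(q_\sigma)_j+\sigma^0_1+\sigma^0_2+\sigma^0_3.$$

Then $\min_j\sigma_j=\beta$ and $\min_js_j=\gamma+3\beta$. These two numbers are nonnegative with product zero exactly when

$$\beta=\max\{0,-\gamma/3\}. \tag{12}$$

*Step 2: the homogeneous problem.* For $q=0$, Step 1 gives $\sigma=s=0$, and therefore $\mu=0$ and $\lambda=0$. Summing the last group of constraints in (5) shows that $\tau\ge0$. If $\tau>0$, then $\langle a_k,\eta\rangle\le\tau<R\tau$ for all $k$, so $\nu=0$, contradicting (8). Thus $\tau=0$. Now (5), (8) and (9) give in turn $\eta=0$, $\nu=0$ and $\omega=0$. Hence $L(0)=\{0\}$.

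*Step 3: counting the solutions.* Let $H$ be the set of $q$ for which $\gamma=0$, or two entries of $q_\sigma$ coincide, or two entries of $\sigma^0$ coincide. It is contained in finitely many hyperplanes. Fix $q\notin H$, and define $\sigma$ and $s$ through (12). Exactly one of their six entries is zero. Denote its subscript by $j+2$, so that $s_j,s_{j+1},\sigma_j,\sigma_{j+1}$ are positive.

Consider any solution. By (11) and (P1), there is a unique $k\equiv j\pmod3$ such that

$$\langle a_k,\eta\rangle=\tau+\sigma_j,\qquad \langle a_{k+1},\eta\rangle=\tau+\sigma_{j+1}, \tag{13}$$

and $\langle a_l,\eta\rangle<\tau$ for all other $l$. It follows that

$$\lambda_k=s_j,\qquad\lambda_{k+1}=s_{j+1},\qquad\mu_{j+2}=s_{j+2}, \tag{14}$$

while the remaining entries of $\lambda$ and $\mu$ vanish.

The last group of constraints in (5) now amounts to

$$\tau\ge\tau_0:=\frac{\max\{\sigma_j,\sigma_{j+1}\}}{R-1}.$$

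None of these constraints is active if $\tau>\tau_0$. Exactly one is active if $\tau=\tau_0$, because $\sigma_j\ne\sigma_{j+1}$. Consequently (8) forces

$$\tau=\max\{\tau_0,\ s_j+s_{j+1}-q_\tau\} \tag{15}$$

and determines $\nu$. Then (13) determines $\eta$, and (9) determines $\omega$. So each $k\equiv j\pmod3$ accounts for at most one solution.

Conversely, take any such $k$. Define $\tau$ by (15), $\eta$ by (13), and $\lambda,\mu$ by (14), with their other entries zero. Since $\tau\ge\tau_0>0$, property (P2) applies to $\eta/\tau$ and shows that (5) holds. Of the indices $k$ and $k+1$, let $l$ be the one with the larger $\sigma_l$. Set

$$\nu_l=(q_\tau+\tau-s_j-s_{j+1})/R,$$

with the other entries of $\nu$ zero. This number is nonnegative, and it is positive only when $\tau=\tau_0$, in which case its constraint is active. Finally, define $\omega$ by (9). All the conditions for a solution are then satisfied.

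Different values of $k$ give different solutions, since $k$ and $k+1$ are the only indices $i$ with $\langle a_i,\eta\rangle>\tau$. Thus $L(q)$ has exactly $m$ points.

*Step 4: the signs.* Take a generic $q\notin H$ with $q_\sigma$ near $(-4,-5,-6)$, $q_\omega$ near $(2,1)$, and $q_\tau$ large and negative. Then $\sigma$ is near $(1,2,3)$, $s_3=0$, and $\tau>\tau_0$. At each of the $m$ solutions the only active constraints are those in (13), with $j=1$.

On the six-dimensional subspace defined by (13), use the coordinates $(t,\tau,\xi,\omega)$, where

$$t=\sigma_1+\sigma_2+\sigma_3,\qquad \xi=(\sigma_1-\sigma_3,\ \sigma_2-\sigma_3).$$

On this subspace, $\eta$ equals $E\xi$ plus a linear function of $(t,\tau)$, with

$$E=\frac13\begin{bmatrix}a_k^\top\\ a_{k+1}^\top\end{bmatrix}^{-1}\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad \det E=\frac1{3\sin\big(2\pi/(3m)\big)}>0.$$

By (6),

$$\langle x',Ax\rangle=t't+\tau'\tau+\langle\eta',\omega\rangle+\langle\omega',\xi\rangle.$$

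In $2\times2$ blocks, the matrix of this bilinear form is

$$\begin{bmatrix}I&0&*\\0&0&E^\top\\0&I&0\end{bmatrix}.$$

Its determinant is $\det E>0$. All $m$ solutions therefore have index $+1$, and $\deg h=m$ by (4). This completes (ii).

For any other generic $q\notin H$, there are again $m$ solutions whose indices sum to $m$. Each index is therefore $+1$, which proves (iii). If $d(F)\ne0$, the image of the cell of $F$ has nonempty interior and so contains $-q$ for some such $q$. Hence $d(F)>0$, which proves (i). □

**Remark 1.** Condition (3) and the degree are stable under small changes of the matrix. Every matrix sufficiently near $A$ therefore gives at least $m$ solutions over $K_m$ for almost every $q$. In particular, $A$ is not a limit of matrices satisfying the critical face condition. Taking $r$-fold products gives weakly coherently oriented problems in $\mathbb R^{8r}$ that satisfy (3) and have exactly $m^r$ solutions for almost every $q$.

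The cone $K_m$ contains a line, and the matrix (6) is singular. We show next that neither feature can be removed.

Suppose $K$ is pointed. Call $q$ *positive* if $\langle q,y\rangle>0$ for all nonzero $y\in K$. Such vectors form a nonempty open set. Call a face $F\ne\{0\}$ *reversed* if there is an $x\in F$ with $\langle Ax,y\rangle<0$ for all nonzero $y\in F$. Denote by $F^\circ$ the polar of $F$ within $\operatorname{span}F$.

**Descent Lemma.** *Let $K$ be pointed.*

(a) *If $q$ is positive, then $0\in L(q)$, and every other solution lies in the relative interior of a reversed face.*

(b) *If $F$ is minimal among the reversed faces, then $d(F)<0$ and $F^\circ\subset A_FF$.*

**Proof.** A solution $x\in\operatorname{ri}F$ has $Ax+q\perp F$. This gives (a).

For (b), work in $\operatorname{span}F$ and consider the open convex set

$$O=\{x\mid A_Fx\in\operatorname{int}F^\circ\}.$$

It meets $F$ and does not contain $0$. It cannot meet a nonzero proper face of $F$, for that face would be reversed. Thus $O$ misses the boundary of $F$, and $O\subset F$. Since $O+\ker A_F=O$ and $F$ contains no line, $A_F$ is invertible. Taking closures gives $F^\circ\subset A_FF$.

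The normal map of the pair $(A_F,F)$ has values $A_Fx+v$ with $x\in F$ and $v\in F^\circ$. Both summands lie in the pointed cone $A_FF$. This normal map therefore vanishes only at $0$ and is not onto, so its degree is zero. For a generic positive right side, the solution $0$ has index $+1$, and hence another solution has index $-1$. By (a) and minimality, that solution lies in $\operatorname{ri}F$. Thus $d(F)<0$. □

**Theorem 2.** *Suppose that (1) is weakly coherently oriented with sign $\varepsilon$ and that $L(0)=\{0\}$. If $d(K\cap(-K))\ne0$ or $d(K)\ne0$, then $\deg h=\varepsilon$, and $L(q)$ is a singleton for every generic $q$. This applies in particular whenever $K$ is pointed.*

**Proof.** Use part (b) of the Pivoting Lemma in the first case, and parts (a) and (c) in the second. We obtain a problem over a pointed cone with all face determinants nonnegative. By the Descent Lemma it has no reversed face, so a positive right side has only the solution $0$. Its degree is therefore $1$, and the original degree is $\varepsilon$. For generic $q$, every solution has index $\varepsilon$, so (4) leaves exactly one solution. □

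**Remark 2.** The assumption $L(0)=\{0\}$ cannot be omitted. Take

$$K=\{x\in\mathbb R^3\mid x_2\ge|x_1|,\ x_3\ge|x_1|\},\qquad Ax=(-x_1,\,0,\,2x_2).$$

This cone is pointed, and its rays through $(\pm1,1,1)$ have positive determinant. Every other nonzero face contains $(0,0,1)\in\ker A$ or $(0,1,0)\in\ker A^\top$, and so has determinant zero. For $q=(0,\frac12,-\frac32)$, both points $(\pm1,1,1)$ are solutions, with multiplier $\frac12$ on each active constraint. Both are strongly regular and persist for nearby $q$.

## 4. Faces of the Wrong Sign

We now suppose that no face determinant vanishes, so that (3) holds automatically.

**Theorem 3.** *Let $A=\operatorname{diag}(1,-1,-1)$. For every $m\ge3$ there is a pointed polyhedral convex cone $K\subset\mathbb R^3$ with $m$ extreme rays such that:*

(i) *$d(\{0\})=d(K)=1$, while $d(F)<0$ for every other face $F$;*

(ii) *the implication (2) holds whenever $F_2\ne\{0\}$ and $F_1\ne K$;*

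(iii) *every generic $q$ has at least $m-1$ solutions.*

**Proof.** Choose $\rho$ with $1<\rho<1/\cos(\pi/m)$, and let $K$ be generated by the vectors

$$r_k=\big(1,\ \rho\cos(2\pi k/m),\ \rho\sin(2\pi k/m)\big),$$

with $k$ taken modulo $m$. Put $\alpha=\rho^2-1$ and $\beta=1-\rho^2\cos(2\pi/m)$. The choice of $\rho$ gives $0<\alpha<\beta$. We have

$$\langle r_k,Ar_k\rangle=-\alpha,\qquad\langle r_k,Ar_{k+1}\rangle=\beta,\qquad\langle r_j,Ar_k\rangle\ge\beta\quad(j\ne k).$$

The rays therefore have negative determinant, and so do the two-dimensional faces, since $\alpha^2-\beta^2<0$. This proves (i).

In (ii), the faces of $F_1-F_2$ have the same spans as the faces of $K$ between $F_2$ and $F_1$. The problem over $F_1-F_2$ is thus coherently oriented. Its critical face condition, applied to its largest and smallest faces, is (2).

For (iii), take $q=(1,0,0)$. Both $x=0$ and the $m$ points $x=r_k/\alpha$ are solutions. At each of them, $\langle Ax+q,r_j\rangle>0$ for every generator $r_j$ outside the smallest face containing $x$. A solution $ar_k+br_{k+1}$ with $a,b>0$ would require

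$$-\alpha a+\beta b=\beta a-\alpha b=-1,$$

and hence $(\beta-\alpha)(a+b)=-2$, which is impossible. An interior solution would equal $-q$, which is not in $K$. So this $q$ is generic, and (4) gives $\deg h=1-m$. Applying (4) to an arbitrary generic $q$ gives (iii). □

Two exceptional faces is the smallest number for which this can happen.

**Theorem 4.** *Suppose that all face determinants are nonzero and that all but one have the same sign. Then every generic $q$ has at most three solutions, and no $q$ has more than three strongly regular solutions. The bound is attained.*

**Proof.** Let the exceptional face $B$ have sign $-\varepsilon$, and the other faces sign $\varepsilon$. For generic $q$, at most one solution has index $-\varepsilon$, so there are at most $\varepsilon\deg h+2$ solutions. Strongly regular solutions persist when $q$ is moved to a nearby generic vector. It is therefore enough to prove that $\varepsilon\deg h\le1$.

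By the Pivoting Lemma, we may assume that $K$ is pointed and spans $\mathbb R^n$, with $n\ge1$. Applying part (c) of that lemma if necessary, we may also assume $B\ne\{0\}$. Then $\varepsilon=1$.

Suppose that $\deg h\ge2$. A generic positive $q$ then has a nonzero solution, so reversed faces exist. By the Descent Lemma, $B$ is the only minimal one. Hence

$$B^\circ\subset A_BB, \tag{16}$$

and, for positive $q$, every nonzero solution lies in the relative interior of a face containing $B$. If $B=K$, this gives $\deg h\le1$. Thus $B\ne K$, and $\det A>0$.

The problem with data $(A^{-1},K^*)$ now has the same degree, and its only negative face is $N(B)\ne\{0\}$. By the same argument, $N(B)$ is a minimal reversed face for that problem. Put $Q=I-P_B$. The polar of $N(B)$ within $B^\perp$ is $QK$, so the Descent Lemma yields

$$QK\subset D:=QA^{-1}N(B). \tag{17}$$

The map $QA^{-1}$ is invertible on $B^\perp$, so $D$ is a pointed cone in the nonzero space $B^\perp$.

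Consider next the problem with matrix $A$ over $T=K+\operatorname{span}B$. The faces of $T$ are the sets $F+\operatorname{span}B$ with $F\supset B$. They have the same determinants and normal cones as the corresponding faces $F$. The normal map $h_T$ has values $Ax+v$ with $x\in T$ and $v\in N(B)$. By (17),

$$QA^{-1}(Ax+v)=Qx+QA^{-1}v\in D.$$

Thus $h_T$ is not onto, and $\deg h_T=0$.

Choose a positive $q$ that is generic for both $K$ and $T$. Every nonzero solution over $K$ is a solution over $T$, with the same index. Conversely, a solution $x$ over $T$ of index $-1$ lies in $\operatorname{span}B$ and satisfies

$$A_Bx=-P_Bq\in B^\circ\setminus\{0\},\qquad -Ax-q\in N(B).$$

By (16) it belongs to $B\setminus\{0\}$, so it is a nonzero solution over $K$. All the remaining solutions over $T$ consequently have index $+1$. By (4),

$$\deg h-1\le\deg h_T=0,$$

a contradiction.

To attain the bound, take $K=\mathbb R^2_+$, $Ax=(x_1+2x_2,\,2x_1+x_2)$ and $q=(-1,-1)$. Only $d(K)$ is negative, and $(1,0)$, $(0,1)$, $(\frac13,\frac13)$ are strongly regular solutions. □

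## 5. Application to the Nonlinear Problem

Let $C\subset\mathbb R^n$ be a polyhedral convex set. For a finite-dimensional parameter $p=(z,w)$, let $S(p)$ be the solution set of

$$z+f(w,x)+N_C(x)\ni0.$$

Fix $p_0=(z_0,w_0)$ and $x_0\in S(p_0)$. As in [5], assume that near $(w_0,x_0)$ the Jacobian $\nabla_xf$ exists and is continuous, and that $f$ is Lipschitz continuous in $w$ uniformly in $x$. With $A=\nabla_xf(w_0,x_0)$, the linearized problem is

$$z_0+f(w_0,x_0)+A(x-x_0)+N_C(x)\ni0. \tag{18}$$

The map $S$ is *lower semicontinuous around* $(p_0,x_0)$ if the following holds at every point $(p,x)$ of its graph near $(p_0,x_0)$: whenever $p_i\to p$, there are $x_i\in S(p_i)$, for large $i$, with $x_i\to x$.

We need two classical results. Hausdorff measure is denoted by $\mathcal H$.

(F) *If $g$ is a $\mathcal C^k$ map from an open subset of $\mathbb R^l$ into $\mathbb R^n$, and $0\le j<l$, then the image of $\{u\mid\operatorname{rank}\nabla g(u)\le j\}$ has $\mathcal H^{j+(l-j)/k}$-measure zero* (Federer [6, 3.4.3]).

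(V) *A continuous open map with discrete fibers, from a connected open subset of $\mathbb R^n$ into $\mathbb R^n$, has nonzero local degree at every point, and all these local degrees have the same sign* (Černavskii [1], Väisälä [15]).

**Theorem 5.** *In addition to the assumptions above, suppose that $f(w,\cdot)$ is $\mathcal C^2$ on a fixed neighborhood of $x_0$ for all $w$ near $w_0$, and that $x_0$ is an isolated solution of (18). If $S$ is lower semicontinuous around $(p_0,x_0)$, then it has a single-valued continuous localization $x(\cdot)$ there. Moreover, $\|x(p)-x_0\|=O(\|p-p_0\|)$.*

**Proof.** Put $v_0=-z_0-f(w_0,x_0)$, and let $K=T_C(x_0)\cap v_0^\perp$ be the critical cone, where $T_C(x_0)$ is the tangent cone. By the Reduction Lemma of [5], for $(x,v)$ near $(x_0,v_0)$ the relation $v\in N_C(x)$ is equivalent to $v-v_0\in N_K(x-x_0)$. We may therefore assume that

$$C=K,\qquad x_0=0,\qquad z_0=0,\qquad f(w_0,0)=0.$$

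By homogeneity, the isolation assumption becomes (3). Thus $\|h(u)\|\ge c\|u\|$ for some $c>0$.

Let $h_w(u)=f(w,\Pi(u))+u-\Pi(u)$, and write $U_r$ for the open ball of radius $r$ about $0$. The solutions $x\in S(z,w)$ correspond to the solutions of $h_w(u)=-z$ through

$$x=\Pi(u),\qquad u=x-z-f(w,x). \tag{19}$$

Lower semicontinuity therefore makes $h_w$ an open map on $U_r$, for small $r$ and all $w$ near $w_0$. We may also suppose that $f(w,\cdot)$ is $\mathcal C^2$ and $\|\nabla_xf(w,x)-A\|\le c/2$ for $\|x\|\le r$. Then

$$\|h_w(u)-h(u)\|\le\tfrac c2\|u\|+\|f(w,0)\|\qquad(\|u\|\le r). \tag{20}$$

Choose $\delta\in(0,r)$, and then restrict $w$ further, so that

$$\|f(w,0)\|<c\delta/4,\qquad h_w(U_\delta)\subset V:=U_{cr/4}.$$

Fix such a $w$. By (20), $\|h_w\|>cr/4$ on the boundary of $U_r$. Hence $h_w$ is a proper open map from $\Omega=U_r\cap h_w^{-1}(V)$ into $V$, and $U_\delta\subset\Omega$. Estimate (20) and homotopy invariance also give

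$$\deg(h_w,U_\delta,-z)=\deg h\qquad(\|z\|<c\delta/4), \tag{21}$$

with no solutions on the boundary of $U_\delta$.

*Step 1: the fibers of $h_w$ in $\Omega$ are finite.* For $n=1$ this is clear, since a continuous open function on an interval is strictly monotone. Let $n\ge2$.

Partition $\mathbb R^n$ into the relative interiors of the faces of the cells, which we call strata. Let $Z$ be the set of points of $\Omega$ at which the restriction of $h_w$ to the stratum through that point has rank at most $n-2$. On each cell, $h_w$ is the restriction of a $\mathcal C^2$ map, so $Z$ is closed in $\Omega$. By properness, $h_w(Z)$ is closed in $V$.

Apply (F), with $j=n-2$ and $k=2$, to the strata of dimensions $n$ and $n-1$. On the smaller strata use local Lipschitz continuity. This gives $\mathcal H^{n-1}(h_w(Z))=0$. Consequently $V'=V\setminus h_w(Z)$ is open, connected and dense in $V$.

Consider $u\in\Omega\setminus Z$. It is either interior to a cell or lies in an $(n-1)$-dimensional stratum separating two cells. Choose linear coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ in which $\nabla_yh_w(u)$ has rank $n-1$, with the stratum given by $t=0$ in the second case. In either case $\nabla_yh_w$ is continuous near $u$.

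Split the target coordinates as $h_w=(h',h'')$ so that $\nabla_yh'(u)$ is invertible. By the implicit function theorem with the continuous parameter $t$, the map $(y,t)\mapsto(h'(y,t),t)$ is a local homeomorphism. In the resulting coordinates, $h_w$ takes the form

$$(y,t)\mapsto(y,\varphi(y,t)).$$

Openness of this map makes every $\varphi(y,\cdot)$ open, hence strictly monotone. Thus $h_w$ is a local homeomorphism at $u$.

Over $V'$, the map $h_w$ is therefore a covering with a constant finite number $\ell$ of sheets. If any fiber in $\Omega$ had more than $\ell$ points, then by openness so would the fiber over some point of $V'$. This proves the claim.

By (V), the local degrees of $h_w$ on $U_\delta$ are now nonzero and have a common sign $\varepsilon$.

*Step 2: $\deg h=\varepsilon$.* Write $d_x(F)$ for the face determinants of the matrix $\nabla_xf(w,x)$. At an interior point $x+v\in U_\delta$ of the cell $F+N(F)$, the Jacobian determinant of $h_w$ is $d_x(F)$. By continuity,

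$$\varepsilon d_x(F)\ge0\qquad\text{for all }x\in F\cap U_\delta. \tag{22}$$

Let $M=K\cap(-K)$. If $d_x(M)$ vanished for all $x\in M\cap U_\delta$, Sard's theorem would show that $h_w$ maps a nonempty open subset of the cell of $M$ onto a set of measure zero. This contradicts openness. Hence $d_{\bar x}(M)\ne0$ for some $\bar x\in M\cap U_\delta$.

The point $\bar x$ belongs to every face of $K$. By (22), the problem with matrix $\bar A=\nabla_xf(w,\bar x)$ is weakly coherently oriented with sign $\varepsilon$. Since $\|\bar A-A\|\le c/2$, this problem satisfies (3) and has degree $\deg h$. Theorem 2 gives $\deg h=\varepsilon$.

*Step 3: conclusion.* By (21), for $\|z\|<c\delta/4$ the local degrees at the solutions of $h_w(u)=-z$ in $U_\delta$ sum to $\varepsilon$. Each is a nonzero integer of sign $\varepsilon$, so there is exactly one solution $u(p)$. It depends continuously on $p$ by uniqueness and compactness. From (20),

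$$\|u(p)\|\le\tfrac2c\big(\|z\|+\|f(w,0)\|\big)=O(\|p-p_0\|).$$

By (19), $x(p)=\Pi(u(p))$ is the required localization. □

**Remark 3.** Isolation cannot be omitted from Theorem 5, as the complex square on $C=\mathbb R^2$ shows. Nor can continuity be strengthened to Lipschitz continuity on a neighborhood. On $C=\mathbb R^2_+$, take

$$f(x)=(x_1+x_2+x_1^3,\ x_1+x_2+x_2^3).$$

This is the gradient of a strictly convex function of superlinear growth, so $S$ is single-valued and continuous. The linearization at the origin satisfies (3), but $\det A=0$. By [5, Theorem 3], $S$ is not Lipschitz continuous around the origin.

Theorem 1 explains why Step 2 passes from $A$ to $\bar A$: weak coherent orientation and (3) alone do not bound the degree. Two questions are left unresolved here: whether the $\mathcal C^2$ assumption, used only in Step 1, can be removed, and whether the dimension eight in Theorem 1 is minimal.

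We close by relating the arguments to earlier work. A coherently oriented piecewise linear map can wind several times around a face of codimension two. For normal maps this is excluded because only four cells meet at such a face; see Kuhn and Löwen [9] and Ralph [12]. Theorem 1 shows that this restriction no longer controls the degree once cells may collapse. Ma and Sun [11] recently proved that normal maps of linear problems over arbitrary closed convex sets have local degree $\pm1$ at any point of the set around which they are open and discrete. They deduced that the Aubin property and strong regularity are equivalent over $\mathcal C^2$-cone reducible sets. By Theorem 1, openness and discreteness in their index theorem cannot be replaced by a nonnegative Jacobian determinant and an isolated preimage, even for polyhedral cones. Theorem 5 treats a hypothesis that, unlike the Aubin property, does not pass to the linearization.

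For the orthant, the use of positive right sides belongs to the theory of semimonotone matrices [3], and the case of a single vanishing principal minor was studied by Cottle and Stone [4]. The Descent Lemma adapts that use of positive right sides to general cones. A related induction over faces, under metric regularity, appears in Ioffe's proof [7] of the theorems of [5] and [14]. Theorem 4 extends the bound of Kojima and Saigal [8], for strongly regular solutions, to every polyhedral convex cone and every position of the exceptional face. Step 1 of Theorem 5 adapts to normal maps the approach of Church [2] to differentiable open maps.
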